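# Finding KKT points without objective values: a fibration criterion and two completeness theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT conditions do not contain the value of the objective, and several methods for equality constrained optimization never compute it. We study what this costs in computational complexity. The feasible set $M$ is a fixed compact connected manifold defined by regular polynomial equations. A program supplies the gradient on a fixed polyhedral neighbourhood $\mathcal D$ of $M$. The tolerance and a bound on the first three derivatives are given in binary.

If some submersion from $M$ to the circle extends continuously to $\mathcal D$, finding an approximate KKT point is NP-hard under randomized reductions. Otherwise the problem reduces to a total NP search problem, and it is PPADS-complete when $M$ is a curve. If $M$ has dimension at least two and Euler characteristic zero, the problem is hard for each of PLS, PPA and PPP. If, in addition, the loops of $M$ bound rationally in $\mathcal D$, it is complete for local search with incrementally evaluated costs. With objective values, all these problems lie in PLS, and the problem on a curve is solvable in polynomial time.

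**Keywords:** equality constrained optimization, objective-function-free method, KKT point, total search problem, local search.

## 1. Introduction

Algorithms for equality constrained optimization usually stop when the constraint violation and the gradient of the Lagrangian are both small. Neither quantity involves the value of the objective, which is used only to steer the iteration. Filter methods [5, 19] removed the penalty parameter from this steering. Pei, Dong and Kong [15] proposed to remove the objective as well, by making the two KKT residuals the entries of the filter. Their analysis assumes uniformly positive definite reduced Hessians. This leaves the question of whether objective values can be given up at no cost on general smooth problems.

Measured in powers of the tolerance, the cost is often small. Gratton, Jerad and Toint [8] obtained an $O(\epsilon^{-3/2})$ bound without objective values in the unconstrained case. Gratton and Toint [9] and Bellavia et al. [2] analysed objective-free methods with constraints. In one dimension, on the other hand, Chewi, Bubeck and Salim [4] and Zhou and Suzuki [21] proved query lower bounds for methods that use only derivatives.

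A different line of work gives the algorithm a program for the function and measures time against $\log(1/\epsilon)$. With objective values, Fearnley et al. [6] proved that finding a KKT point on a square is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$. Hollender and Zampetakis [10] proved PLS-completeness without constraints, using periodic functions. The closest result to ours is in the recent preprint [22]: on the square, the problem becomes PPAD-complete when only the gradient is given.

On the square, every continuous vector field has a solution, whether or not it is a gradient. The same holds on even-dimensional spheres, where Goldberg and Hollender [7] proved PPAD-completeness for general fields. It fails on feasible manifolds of Euler characteristic zero. These include all compact regular feasible sets of odd dimension, as well as tori and sets of matrices with at least two orthonormal columns. On such sets the existence of a KKT point depends on the existence of the objective, which the algorithm cannot evaluate.

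This paper treats that situation. We fix a compact connected regular polynomial feasible set $M$ and a polyhedron $\mathcal D$ around it on which gradients are available. The first three derivatives of the objective have a given bound. Theorem 5.1 has three parts.

1. The problem is NP-hard under randomized reductions if $M$ has a submersion to the circle that extends to $\mathcal D$. In every other case it reduces to a problem in TFNP.
2. On a curve with no such submersion it is PPADS-complete.
3. In dimension at least two and Euler characteristic zero, it is hard for a class $\Delta\mathrm{PLS}$ that contains PLS, PPA and PPP. It is complete for this class if the loops of $M$ bound rationally in $\mathcal D$, for instance if $\mathcal D$ is convex.

Here $\Delta\mathrm{PLS}$ is local search in which the cost is a sum of exponentially many terms and each move changes only a few of them.

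The main difference from the square is that evaluations at infeasible points matter. On the unit circle the problem is NP-hard under randomized reductions if gradients are available only near the circle. It is PPADS-complete if they are also available throughout the disc.

Several ideas are borrowed. The passage from a nonvanishing closed form to a fibration is Tischler's [17]. Intercepting all orbits of a flow by disjoint boxes goes back to Wilson [20]. Hiding minima and maxima by mirror copies of one construction appears in [10]. Exact gradients are built from PPAD instances in [22], so we claim no priority for that step (Lemmas 4.1 and 4.3). Thapen [16] uses a search class based on counting to treat PPA and PPP; we do not compare it with $\Delta\mathrm{PLS}$.

Section 2 defines the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 gives the main theorem and examples.

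Norms are Euclidean or the induced operator norms. "Exponential" means at most $2^{q}$, where $q$ is polynomial in the input length. The letter $C$ and the constants in $O(\cdot)$ depend only on the constraints and on $\mathcal D$.

## 2. The objective-free KKT problem

Consider

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $c:\mathbb R^n\to\mathbb R^m$ and $d=n-m\ge1$. Write $g=\nabla f$ and $A=\nabla c\in\mathbb R^{n\times m}$. Let $P(x)$ be the orthogonal projector onto $\ker A(x)^T$.

**Assumptions F.** The following data are fixed and are not part of the input.

(F1) The map $c$ is polynomial with rational coefficients, and $\mathcal D\subset\mathbb R^n$ is a finite union of simplices with rational vertices.

(F2) The set $M=\{x\in\mathcal D:c(x)=0\}$ is nonempty, connected and contained in the interior of $\mathcal D$. The matrix $A(x)$ has rank $m$ on $M$.

An *$\epsilon$-KKT point* is a point $x\in\mathcal D$ with

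$$\|c(x)\|\le\epsilon,\qquad \|P(x)g(x)\|=\min_y\|g(x)-A(x)y\|\le\epsilon. \tag{2}$$

**Problem OF.** The input consists of rationals $L\ge1$ and $\epsilon\in(0,1)$ in binary, and a program. The program is clocked by a fixed polynomial, of sufficiently large degree, in the lengths of the input and of its argument. It is promised that there is a $C^3$ function $f$ on a neighbourhood of $\mathcal D$ such that:

- the derivatives of $f$ of orders one to three have norm at most $L$ on $\mathcal D$;
- the program returns $\nabla f(x)$ at every rational $x\in\mathcal D$.

The task is to find a rational $\epsilon$-KKT point.

Reductions are polynomial-time many-one reductions between search problems. We say that OF is *in* a class if it reduces to a problem of that class, correctly on all inputs that keep the promise. TFNP is the class of total NP search problems. We use the following standard complete problems [1, 12, 14], whose data are given by Boolean circuits.

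- **PLS:** given a successor map $S$ and an integer cost $p$, find $w$ with $p(S(w))\ge p(w)$.
- **PPADS:** given successor and predecessor maps of a directed graph with in-degrees and out-degrees at most one, and given a source, find a sink.
- **PPA:** given an involution of $\{1,\dots,T\}$ with $T$ odd, find a fixed point.
- **PPP:** given a map $\{1,\dots,T\}\to\{1,\dots,T-1\}$, find a collision.

*Unique-SAT* asks for the satisfying assignment of a formula that is promised to have exactly one. Valiant and Vazirani [18] gave a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable and makes satisfiable ones uniquely satisfiable with inverse polynomial probability. "NP-hard under randomized reductions" will always mean that Unique-SAT reduces to the problem.

**Incremental local search.** Circuits give, for each state $w$, a successor $S(w)$, an explicit list $J(w)$ of distinct indices, and integers $p(w,e)$ for $0\le e<E$. The number of states and $E$ are exponential. A solution is either

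- a state $w$ with $\sum_{e\in J(w)}\big(p(S(w),e)-p(w,e)\big)\ge0$, or
- a pair $(w,e)$ with $e\notin J(w)$ and $p(S(w),e)\ne p(w,e)$.

A state that minimizes the cost $\sum_e p(w,e)$ gives a solution of one of the two kinds, so the problem is total. Let $\Delta\mathrm{PLS}$ be the class of TFNP problems that reduce to it. Taking $E=1$ shows that $\mathrm{PLS}\subseteq\Delta\mathrm{PLS}$.

**Two topological conditions.** We call $(\mathcal D,M)$ *fibred* if some continuous map $\mathcal D\to\mathbb R/\mathbb Z$ restricts to a $C^1$ submersion on $M$. We call it *filled* if the map $H_1(M;\mathbb Q)\to H_1(\mathcal D;\mathbb Q)$ is zero. The pair is filled whenever $\mathcal D$ is convex or $H_1(M;\mathbb Q)=0$.

## 3. Upper bounds

Fix $r,\mu>0$ such that the open $4r$-neighbourhood $U$ of $M$ is tubular and lies in $\mathcal D$, and the singular values of $A$ are at least $\mu$ on $U$. After decreasing $\epsilon$, we may assume that every $x\in\mathcal D$ with $\|c(x)\|\le\epsilon$ is within $r$ of $M$. Sufficiently near $M$, Newton's method computes the nearest point of $M$ in time polynomial in the number of digits.

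Fix a rational triangulation of $\mathcal D$ with simplices of diameter at most $r$. Let $z(x)$ be the first vertex of the smallest simplex containing $x$. A *chain* is a formal integer combination of oriented segments, with $[y,x]=-[x,y]$ and $[x,x]=0$. Triangles may be degenerate.

Let $\Phi$ have third derivative bounded by $L'$ on $\mathcal D$, and fix an integer $d_0\ge\operatorname{diam}\mathcal D$. Given a positive integer $N$, call a segment in $\mathcal D$ *short* if its length is at most $d_0/N$. Put $\delta=L'(d_0/N)^3$. For a short segment $e=[x,y]$, let $a(e)$ be the integer nearest to

$$\delta^{-1}\nabla\Phi\big(\tfrac{x+y}2\big)^T(y-x),$$

with ties rounded towards zero. Then $a(-e)=-a(e)$. The error bound for the midpoint rule gives

$$|\delta a(e)-\Phi(y)+\Phi(x)|\le\delta,\qquad |a(\partial\tau)|\le3, \tag{3}$$

for every triangle $\tau\subset\mathcal D$ with short sides. We cut any segment into $N$ equal short pieces, and any triangle into $N^2$ small triangles by parallels to its sides. Cutting commutes with taking boundaries.

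**Lemma 3.1.** *Suppose that $(\mathcal D,M)$ is filled. There are fixed positive integers $\nu,C_0$ with the following property. For rational $x,x'$ within $r$ of $M$ and of each other, one can compute in polynomial time a polygonal path $\Gamma_x$ in $\mathcal D$ and a sum $\Sigma$ of $C_0$ triangles in $\mathcal D$ such that*

$$\partial\Sigma=\nu\big(\Gamma_x+[x,x']-\Gamma_{x'}\big). \tag{4}$$

*The path $\Gamma_x$ depends only on $x$ and has a bounded number of segments.*

**Proof.** For each vertex $z\in U$, fix a rational polygonal path $\Gamma^z$ in $U$ from a base point to $z$. Put $\Gamma_x=\Gamma^{z(x)}+[z(x),x]$, and write $z=z(x)$, $z'=z(x')$.

The cycle in parentheses in (4) is the sum of $\Gamma^z+[z,z']-\Gamma^{z'}$ and the quadrilateral $z,x,x',z'$. The quadrilateral bounds two triangles in $U$. The other cycle is one of finitely many fixed cycles in $U$. Since $U$ deformation retracts onto $M$, a common multiple $\nu$ of each of these bounds a fixed sum of rational triangles in $\mathcal D$. Pad with one-point triangles to make the number of triangles constant. □

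**Lemma 3.2.** *If $d=1$ and $(\mathcal D,M)$ is filled, then OF is in PPADS.*

**Proof.** Fix a regular $C^2$ parametrization $\gamma:\mathbb R/\mathbb Z\to M$, obtained by projecting a nearby rational spline, and put $u=f\circ\gamma$. The derivative $u'$ is $O(L)$-Lipschitz and can be computed to any accuracy. For a suitable $\epsilon'=\epsilon/C$, any $t$ with $|u'(t)|\le3\epsilon'$ yields an $\epsilon$-KKT point.

Unless $t=0$ already qualifies, we may assume $u'(0)\le-\epsilon'$, since $f$ and $-f$ have the same $\epsilon$-KKT points. It then suffices to find $t$ with $u'(t)\ge-\epsilon'$, because bisection finishes the task.

Take an integer $T$ and rational points $x_j$, $j\in\mathbb Z/T$, within $T^{-2}$ of $\gamma(j/T)$. Use (3) with $\Phi=f$ and $N=T^2$. Lemma 3.1 gives identities

$$\partial\Sigma_j-\nu\Gamma_{x_j}-\nu[x_j,x_{j+1}]+\nu\Gamma_{x_{j+1}}=0. \tag{5}$$

Introduce three kinds of faces:

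- the triangles of each $\Sigma_j$;
- for each segment $s$ of each of the $\nu$ copies of $\Gamma_{x_j}$, a face with two sides, $-s$ in the $j$th identity and $s$ in the preceding one;
- for each $j$, $\nu$ faces with the single side $-[x_j,x_{j+1}]$.

In each identity (5), pair the boundedly many nonzero sides with their opposites. Cut every triangle into $N^2$ small faces and every other face into $N$.

Across each of its sides $e$, let a small face send $a(e)$ units of flow to its partner. Add a hub that receives 4 units from every small triangle and sends $4C_0N$ units to every small one-sided face. By (3), every small triangle has positive net outflow. Two-sided faces are balanced. The hub has net outflow $4C_0TN^2(\nu-1)\ge0$.

A node with negative net outflow therefore corresponds to a piece $e$ of some $[x_j,x_{j+1}]$ with $a(e)>-4C_0N$. By (3), $f$ increases by at least $-O(L/N^2)$ along $e$. This piece has parameter length $1/(TN)$, so

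$$u'(j/T)\ge-O(LT/N+L/T)=-O(L/T).$$

This is at least $-\epsilon'$ for a suitable exponential $T$.

Finally, split the flows into unit arcs, and at each node join the $k$th incoming arc to the $k$th outgoing arc. The arcs at a node can be numbered in polynomial time, because faces have bounded degree and the hub has uniform flows. We obtain a PPADS instance. Any small triangle supplies a source, and every sink lies at a node with negative net outflow. □

**Lemma 3.3.** *If $(\mathcal D,M)$ is filled, then OF is in $\Delta\mathrm{PLS}$.*

**Proof.** Put $\Phi=f+K\|c\|^2$ with an integer $K\ge3nL/(\mu\epsilon)$ of exponential size. Let $L'\ge1$ bound the first three derivatives of $\Phi$ and of $K\|c\|^2$. Put $\eta=\epsilon/(CL')$ with $C$ large, and

$$\mathcal X=\{x\in\eta\mathbb Z^n\cap\mathcal D:\|c(x)\|\le\epsilon\}.$$

One point $x_0\in\mathcal X$ can be computed. If $x\in\mathcal X$ and $\|\nabla\Phi(x)\|\le\epsilon$, then (2) holds with $y=-2Kc(x)$; call such $x$ *terminal*. Otherwise, let $x'$ be the downhill grid neighbour in a coordinate with largest $|\partial_k\Phi(x)|$. The slope of $\Phi$ is at most $-\epsilon/(2n)$ throughout $[x,x']$.

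We check that $x'\in\mathcal X$. This is clear if $\|c(x)\|\le\epsilon/2$. Otherwise the gradient of $K\|c\|^2$ has norm at least $3nL$, so the chosen partial derivative of $\Phi$ has modulus at least $2L$. The slope of $K\|c\|^2$ towards $x'$ is then at most $-L$ at $x$, and it stays negative on the segment.

We attach the chain $\nu\Gamma_x$ to $x$ and transform it into $\nu\Gamma_{x'}$ in small steps. A state consists of $x$ and a step number. Its cost has one term for each unoriented short segment, namely the contribution of that segment to $a$ of the current chain. It has one more term, an *offset*, which starts at zero.

Choose an exponential $N$ so large that every piece $e$ of $[x,x']$ satisfies

$$a(e)\le1-\frac{\epsilon\eta N^2}{2nL'd_0^3}<-5C_0N.$$

The steps are as follows.

1. Add the $\nu N$ pieces of $\nu[x,x']$ one at a time, raising the offset by $5C_0N$ each time.
2. Subtract the boundaries of the $C_0N^2$ small triangles of $\Sigma$ one at a time, lowering the offset by 4 each time.
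3. Reset the offset, which is now $(5\nu-4)C_0N^2>0$, to zero. By (4), this gives the initial state for $x'$.

Each step changes at most four terms and lowers the cost. If the small triangles are taken row by row, every intermediate chain consists of boundedly many straight runs of short segments. Hence each term is computable in polynomial time.

Make terminal states their own successors. Give each invalid state code the terms of the initial state for $x_0$, but with offset 1, and make that state its successor. The only solutions are terminal states. □

**Remark 3.4.** With a program for $f$, standard arguments give better bounds for every $\mathcal D$. The map $x\mapsto x'$, with a rounded multiple of $\Phi$ as cost, is a PLS instance. For $d=1$, start from $u(1)-u(0)=0$ and repeatedly keep the half interval with the larger increment. After $k$ halvings with values accurate to $4^{-k}$, we have $u'\ge-O(L2^{-k})$ on the interval. Bisection then solves the problem in polynomial time (compare [4]).

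For the next lemma, let $\psi_p$, $p\in h\mathbb Z^n$, be the tensor products of centred quintic B-splines. They are $C^4$, are supported within $O(h)$ of $p$, and satisfy

$$\sum_p\psi_p=1,\qquad\sum_p\psi_p(x)\,p=x,\qquad\|\nabla\psi_p\|=O(1/h). \tag{6}$$

**Lemma 3.5.** *If $(\mathcal D,M)$ is not fibred, then OF is in TFNP.*

**Proof.** Let $g$ be the output of an arbitrary clocked program. Put $1/h=\lceil CL/\epsilon\rceil$ with $C$ large, and $N=h^{-2}$. Define $a(e)$ from $g$, with $L'=L$. Consider the problem of finding one of the following, with a polynomial bound on bit lengths that covers the points used below:

- a point satisfying (2);
- a point of $\mathcal D$ with $\|g(x)\|>L$, or a segment $[x,y]\subset\mathcal D$ with $\|g(x)-g(y)\|>L\|x-y\|$;
- a triangle $\tau\subset\mathcal D$ with short sides and $|a(\partial\tau)|>3$.

All three can be checked in polynomial time, and under the promise only the first can occur. To prove totality, suppose that none exists. We show that the pair is fibred.

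For a segment in $\mathcal D$, let $I[x,y]$ be $\delta$ times the sum of $a$ over its $N$ pieces. For triangles in $\mathcal D$ whose corners are points of $h\mathbb Z^n$ or vertices of the triangulation,

$$|I(\partial\tau)|\le3N^2\delta=O(Lh^2). \tag{7}$$

On the fixed triangulation, $I$ is thus a cochain with coboundary $O(Lh^2)$. By linear algebra, it lies within $O(Lh^2)$ of a rational cocycle $I_0$.

For a vertex $\alpha$ and a grid point $p$ in its open star, set

$$f_\alpha(p)=I_0[\alpha,z(p)]+I[z(p),p].$$

Then $f_\alpha-f_\beta=I_0[\alpha,\beta]$ wherever both are defined. By (7), $f_\alpha(p)=I[\alpha,p]+O(Lh^2)$. For such grid points $p,p'$ within $O(h)$ of one point of $M$, it follows that

$$f_\alpha(p)-f_\alpha(p')=I[p',p]+O(Lh^2)=g(p')^T(p-p')+O(Lh^2). \tag{8}$$

Let $\lambda_\alpha$ be the barycentric coordinate functions. The sets $O_\alpha=\{x\in M:\lambda_\alpha(x)>1/(n+2)\}$ cover $M$. For small $h$, the function $F_\alpha=\sum_p f_\alpha(p)\psi_p$ is defined near $O_\alpha$, and $F_\alpha-F_\beta=I_0[\alpha,\beta]$ on overlaps.

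Let $x\in O_\alpha$, and let $p'$ be a nearest grid point. By (6) and (8), $\nabla F_\alpha(x)=g(p')+O(Lh)$. Since $\|c(p')\|\le\epsilon$ and $p'$ fails (2), we have $\|P(p')g(p')\|>\epsilon$. Therefore $P(x)\nabla F_\alpha(x)\ne0$.

If $q$ is a common denominator of $I_0$, the functions $qF_\alpha$ define a submersion $M\to\mathbb R/\mathbb Z$. The functions $\bar F_\alpha=\sum_\beta\lambda_\beta I_0[\alpha,\beta]$ on the open stars have the same differences, so the $q\bar F_\alpha$ define a continuous map $\mathcal D\to\mathbb R/\mathbb Z$. On $M$ the two maps differ by a single continuous real function, which extends to $\mathcal D$ by Tietze's theorem. Hence the submersion extends, a contradiction. □

## 4. Lower bounds

Every reduction in this section uses a fixed small $\epsilon$ and an exponential $L$. It also supplies programs for the second and third derivatives of $f$.

### 4.1. Functions with computable derivatives

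Let $\sigma(u)=140\int_0^u v^3(1-v)^3\,dv$ on $[0,1]$, extended by 0 on the left and 1 on the right. It is $C^3$, and

$$\sigma(u)+\sigma(1-u)=1,\qquad 0\le\sigma'<3,\qquad \sigma'\ge\tfrac12\ \text{ where }\ \tfrac13\le\sigma\le\tfrac23. \tag{9}$$

Call a family of $C^3$ functions *explicit* if its members are piecewise polynomials of bounded degree, the piece at a rational point is computable in polynomial time, and values and first three derivatives have an exponential bound.

A *sparse sum* is a function $G=\sum_{e<E}G_e$ on $\mathbb R^k$, with $E$ exponential, such that:

- the $G_e$ are $\mathbb Z^k$-periodic and explicit, uniformly in $e$;
- at any rational point, one can list in polynomial time a bounded number of indices that includes every $e$ for which $G_e$ has a nonzero derivative of order one, two or three.

The derivatives of a sparse sum are computable in polynomial time, although its values need not be. For this reason we cannot simply multiply it by a cutoff function. The next lemma provides a substitute.

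**Lemma 4.1.** *Let $G$ be a sparse sum on $\mathbb R^k$, and let $z=(z_1,\dots,z_k)$ and $\rho$ be explicit near $\mathcal D$. For every sufficiently small inverse exponential $h$, there is a $C^3$ function $\Psi$ whose first three derivatives are exponentially bounded and computable in polynomial time, such that*

$$\Big\|\nabla\Psi-\rho\sum_{i=1}^k(\partial_iG)(z/h)\,\nabla z_i\Big\|\le\frac\epsilon n\quad\text{on }\mathcal D.$$

**Proof.** Define

$$\theta_e(u)=\lfloor u\rfloor+\sigma\big(E(u-\lfloor u\rfloor)-e\big),\qquad \Psi=h^2\sum_e\theta_e(\rho/h)\,G_e(z/h).$$

Each $\theta_e$ is $C^3$, with $|\theta_e(u)-u|\le1$ and $|\theta_e'|\le3E$. At each $u$, at most one $\theta_e$ has a nonzero derivative. So only boundedly many identifiable terms contribute to any derivative of $\Psi$. Moreover,

$$\nabla\Psi=\sum_e h\,\theta_e(\rho/h)\sum_i(\partial_iG_e)(z/h)\nabla z_i+h\sum_e\theta_e'(\rho/h)\,G_e(z/h)\nabla\rho.$$

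Since $|h\theta_e(\rho/h)-\rho|\le h$, the error is at most $h$ times an exponential bound that does not depend on $h$. □

**Lemma 4.2.** *If $(\mathcal D,M)$ is fibred, then Unique-SAT reduces to OF.*

**Proof.** Extend the given map to a neighbourhood of $\mathcal D$ and smooth it, keeping it a submersion on $M$. On a fixed fine grid, round its values to rationals and combine local real lifts of these values with the splines $\psi_p$. By (6), this gives a $C^1$-close map $\vartheta$ into $\mathbb R/\mathbb Z$ with explicit local lifts. For a fixed small $\epsilon$, we have $\|P\nabla\vartheta\|>\epsilon$ wherever $\|c\|\le\epsilon$ in $\mathcal D$.

Number the assignments $0,\dots,N-1$, and let $w$ be the satisfying one. Extend $G(t)=t-\sigma(Nt-w)$ periodically from $[0,1]$, and put $f=G\circ\vartheta$. The derivatives of $G$ at $t\in[0,1)$ are computed by testing the single assignment $\lfloor Nt\rfloor$. Since $G'=1$ outside $(w/N,(w+1)/N)$, every $\epsilon$-KKT point reveals $w$. □

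**Lemma 4.3.** *If $d=1$, then OF is PPADS-hard.*

**Proof.** Let the graph have vertices $0,\dots,N-1$ and source $0$. Put $\sigma_v(t)=\sigma(Nt-v)$ and, on $[0,1]$,

$$G(t)=\big(t-\sigma_0(t)\big)+\sum_{\text{arcs }(v,w)}\big(\sigma_v(t)-\sigma_w(t)\big).$$

Each bracket extends periodically. On the interval $[v/N,(v+1)/N]$, only the first bracket and those of the arcs at $v$ vary. So $G$ is a sparse sum, and $G'\ge1$ except in the intervals of sinks.

Let $V$ be the vector of signed maximal minors of $A$. It satisfies $A^TV=0$, and for small $\epsilon$ we have $\|V\|>2\epsilon$ wherever $\|c\|\le\epsilon$ in $\mathcal D$. Apply Lemma 4.1 with $z=x_i$ and $\rho=V_i$ for each $i$, using a common $h$, and let $f$ be the sum of the results.

If $G'(x_i/h)\ge1$ for all $i$, then $V^T\nabla f\ge\|V\|^2-\epsilon\|V\|$. At an $\epsilon$-KKT point, however, $V^T\nabla f\le\epsilon\|V\|$. At such a point, therefore, some $x_i/h$ lies modulo 1 in the interval of a sink. □

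### 4.2. Rows of polynomials

We now express search problems by operations on a row of objects. In Section 4.3 the row becomes a function of one variable, and the operations unfold along a second variable.

Fix exponentially many formal variables, each with an integer *value* computable in polynomial time from its index. A *form* is a rational polynomial of degree at most four in these variables, whose coefficients are computable in polynomial time from the monomial. A *row* is a nonempty sequence of forms. There are three kinds of step.

- **Insert** any form at any position.
- **Merge** two adjacent identical forms into one.
- **Replace** a form $Z$ by a form $Z'$, naming at most two variables.

A replacement is *sound* if $Z-Z'$ becomes a nonnegative constant when the named variables are given their values. Otherwise it is *faulty*.

A *derivation* is a sequence of exponentially many rows of exponential length, in which consecutive rows are equal or related by a step. The row lengths, the coefficients and the descriptions of the steps must be computable in polynomial time from their indices. We write $\Rightarrow$ when there is a derivation without faulty steps.

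A derivation can be run inside a longer row, and a fixed form can be added to all its forms. Each derivation below consists of a bounded number of nested loops, with explicit rows between passes. Padding all passes of a loop to the same length gives the required computability, uniformly in all parameters.

Number the monomials $0,\dots,E-1$, with $0$ for the constant monomial. Let $Z^e$ be the value of the $e$th term of $Z$, that is, its coefficient times the value of the monomial. If $X$ has integer coefficients and $|X^e|\le b$ for all $e$, with $b$ a positive integer, we call $R=bE$ a *range* of $X$.

**Lemma 4.4.** *Let $X$ be an integer form of degree at most two with range $R$. Let $\Phi(u)=\sum_{k\le4}Z_ku^k$, where the nonzero $Z_k$ are forms with $\deg Z_k+k\deg X\le4$. Then*

$$\Phi(X)\ \Rightarrow\ \Phi(-R),\Phi(-R+1),\dots,\Phi(R).$$

*In particular, for any form $Z$ and constant $K$,*

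$$Z\ \Rightarrow\ \big(Z+K(X-k)^2\big)_{k=-R}^{R}. \tag{10}$$

**Proof.** Let $X_i$ consist of the terms of $X$ numbered at least $i$. The row after $i$ passes is $(\Phi(j+X_i))_{|j|\le bi}$. In the next pass, replace each $\Phi(j+X_i)$ by $\Phi(j+X^i+X_{i+1})$, naming the variables of monomial $i$ if it occurs in $X$. These steps are sound. Then insert the missing forms at the two ends. After $E$ passes we have the required row. For (10), take $\Phi(u)=Z+K(X-u)^2$. □

In the next lemma, $Z$ is a form and $X$ is an integer form of degree at most one with range $R$. For a univariate polynomial $\varphi$ of degree at most four, write $[\varphi]=Z+\varphi(X)$. Inequalities between univariate polynomials are meant at the integers of $[-R,R]$.

**Lemma 4.5.**

*(i) If $\varphi\ge\psi$, then $[\varphi]\Rightarrow[\psi]$.*

*(ii) If $\varphi\ge\min(\psi_1,\psi_2)$, and $\psi_1-\psi_2$ has integer coefficients and degree at most two, then $[\varphi]\Rightarrow[\psi_1],[\psi_2]$.*

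**Proof.** (i) Apply Lemma 4.4 to $\Phi(u)=[\psi]+(\varphi-\psi)(u)$. Every resulting form is $[\psi]$ plus a nonnegative constant. Remove the constants and merge.

(ii) Put $\omega=\psi_1-\psi_2$. Choose $K\ge0$ with $K\ge\psi_1-\varphi$ and $K\ge\psi_2-\varphi$. Applying (10) with $\omega(X)$ in place of $X$ gives the forms $[\varphi+K(\omega-k)^2]$ in increasing order of $k$.

For $k\le0$ we have $\varphi+K(\omega-k)^2\ge\psi_1$. Indeed, where $\omega=k$ we have $\psi_1\le\psi_2$, and elsewhere the added term is at least $K$. For $k>0$ the same holds with $\psi_2$. Apply (i) and merge. □

The following lemma is what allows the construction to work in dimension two. It exchanges two forms without knowing which has the smaller value.

**Lemma 4.6.** *For integer forms $Z_1,Z_2$ of degree at most one, $Z_1,Z_2\Rightarrow Z_2,Z_1$.*

**Proof.** Take $Z=Z_2$ and $X=Z_1-Z_2$, so that $Z_1=[u]$ and $Z_2=[0]$. For integers $|l|,|k|\le R$, put

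$$\alpha_l=u+5R^3(u-l)^2,\qquad \beta_k=5R^3(u-k)^2.$$

We first find a polynomial $q$ of degree at most four with

$$\min(0,\alpha_l)\le q\le\min(\alpha_l,\beta_k). \tag{11}$$

For $l\ge0$, take $q=0$. For $l<0$, take

$$q=\big(l+R(u-l)^2\big)\Big(\frac{u-k}{l-k}\Big)^2,$$

omitting the last factor if $k=l$. At $u=l$ we have $q=\alpha_l=l<0\le\beta_k$. At the other integers of $[-R,R]$,

$$0\le q\le4R^3\min\big((u-l)^2,(u-k)^2\big),\qquad \alpha_l\ge4R^3(u-l)^2.$$

This proves (11). Lemma 4.5 now gives

$$[\alpha_l],[\beta_k]\Rightarrow[q],[q]\Rightarrow[q]\Rightarrow[0],[\alpha_l].$$

Split $[0]$ by (10) and use this for each $k$:

$$[\alpha_l],[0]\Rightarrow[\alpha_l],[\beta_{-R}],\dots,[\beta_R]\Rightarrow[0],\dots,[0],[\alpha_l]\Rightarrow[0],[\alpha_l].$$

Finally, split $[u]$ by (10) and use the last relation for each $l$:

$$[u],[0]\Rightarrow[\alpha_{-R}],\dots,[\alpha_R],[0]\Rightarrow[0],[\alpha_{-R}],\dots,[\alpha_R]\Rightarrow[0],[u].$$

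The last arrow uses $\alpha_l\ge u$, Lemma 4.5(i) and merging. □

Only a faulty step can raise the least value in a row. A derivation from the row $(0)$ to the row $(1)$ must therefore contain one.

**Lemma 4.7.** *From an instance of incremental local search, of the PPA problem or of the PPP problem, one can construct a derivation from $(0)$ to $(1)$ in which the index of any faulty step yields a solution in polynomial time.*

**Proof.** *Incremental local search.* Let the states be $0,\dots,N-1$. Give the variable $\xi_{w,e}$ the value $p(w,e)$, and put $Z_w=\sum_e\xi_{w,e}$.

To pass from $Z_w$ to $Z_{S(w)}+1$, replace $\xi_{w,e}$ by $\xi_{S(w),e}$ for each $e$ in turn. When $e\in J(w)$, add the constant $p(w,e)-p(S(w),e)$ in the same step. At the end, replace the accumulated constant by 1. A fault in the last step gives a solution of the first kind, and any earlier fault gives one of the second kind.

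A *round* turns the row $(Z_w)_w$ into $(Z_w+1)_w$. First append all the forms $Z_w+1$. Then, for $w=N-1,\dots,0$, turn $Z_w$ into $Z_{S(w)}+1$, move it to its copy by Lemma 4.6, and merge.

Let $R$ be a common range of the $Z_w$. By Lemma 4.5(i) and insertions, $(R)\Rightarrow(Z_w)_w$. After $2R+1$ rounds, Lemma 4.5(i) and merging give $(R+1)$. Subtract $R$ throughout.

*PPA.* Let $\iota$ be the involution. Give $\xi_k$ the value 1 if $\iota(k)>k$, and 0 otherwise. Put

$$X_i=\sum_{k:\ \min(k,\iota(k))\le i}(2\xi_k-1).$$

The replacement of $X_{i-1}^2$ by $X_i^2$, naming $\xi_i$ and $\xi_{\iota(i)}$, is sound unless $\iota(i)=i$. These replacements lead from $0$ to $(2\sum_k\xi_k-T)^2$. Since $T$ is odd, Lemma 4.5(i) leads on to $1$.

*PPP.* Let $\pi$ be the map. Give $\xi_{w,y}$ the value 1 if $\pi(w)=y$, and 0 otherwise. Sound replacements give

$$0\Rightarrow\sum_w(1-\xi_{w,\pi(w)})\Rightarrow T-\sum_{y<T}\sum_w\xi_{w,y}.$$

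It remains to pass, for each $y$, from a form $Z-\sum_w\xi_{w,y}$ to $Z-1$.

Put $Y_i=Z-\sum_{w>i}\xi_{w,y}$, and insert $Z-1$ to obtain the row $(Y_0,Z-1)$. We go from $(Y_{i-1},Z-1)$ to $(Y_i,Z-1)$ as follows. If $\pi(i)\ne y$, one sound replacement suffices. If $\pi(i)=y$, replace $Y_{i-1}$ by $Y_i-1$, delete the variables $\xi_{w,y}$ with $w>i$ one at a time, merge, and insert $Y_i$. A faulty deletion gives the collision $\pi(w)=\pi(i)$. Finally, replace $Y_T=Z$ by $Z-1$ and merge. □

### 4.3. From derivations to objective functions

**Lemma 4.8.** *From a derivation from $(0)$ to $(1)$, one can construct a sparse sum $G(t,s)$ and an exponential $\Lambda$ with the following property. Any rational point at which*

$$\partial_tG\le-1+\Lambda|\partial_sG| \tag{12}$$

*fails yields the index of a faulty step in polynomial time.*

**Proof.** Let $B$ bound $|Z^e|$ for all forms in the derivation, and let $\ell\ge2$ exceed all row lengths. Put $K=18EB+1$ and

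$$\kappa_e(v)=\sigma\big(6E(v-\tfrac12)+\tfrac12-e\big),\qquad H(Z,v)=-Kv+\sum_{e<E}Z^e\kappa_e(v).$$

Each $\kappa_e$ is 0 for $v\le\frac13$ and 1 for $v\ge\frac23$. At any $v$, at most one of them has a nonzero derivative. Hence $H(Z,0)=0$ and $\partial_vH\le-1$.

For $b\ge a+1$, put $W_{a,b}(s)=\sigma(s-a)-\sigma(s-b)$. Call $[a,a+1]$ and $[b,b+1]$ its *walls*. Represent a row $(Z_0,Z_1,\dots)$ by the function

$$\sum_jH\big(Z_j,W_{2j,2j+1}(s)\big),\qquad s\in[0,2\ell],$$

extended with period $2\ell$. Each form is thus a well. The function $v$ that enters $H$ will be called the shape of the well.

We realize each step by *moves*. A move is a family of functions $F(\lambda,s)$, $0\le\lambda\le1$. Except in faulty steps, it will satisfy

$$\partial_\lambda F\le(\ell+60B)\,|\partial_sF|. \tag{13}$$

Two kinds of move clearly do so. If a shape increases, then $\partial_\lambda F\le0$. If walls slide at speed at most $\ell$ without overlapping, then $|\partial_\lambda F|\le\ell|\partial_sF|$.

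*Insertion at position $j$.* Slide the wells from $j$ onwards to the right by 2. Then create the new well with shape $\lambda W_{2j,2j+1}$.

*Merging positions $j$ and $j+1$.* Together, the two wells equal $H(Z,v)$ with $v=W_{2j,2j+1}+W_{2j+2,2j+3}$. Increase the shape by $\lambda W_{2j+1,2j+2}$, reaching $W_{2j,2j+3}$. Then slide its right wall and all later wells to the left by 2.

*Replacement of $Z$ by $Z'$.* Group together the monomials that agree after the named variables are deleted. A group has at most 15 members. Use one move per group, interpolating its numbers $Z^e$ linearly to $Z'^e$. If the step is sound, the sum over the group of the constant monomial does not increase, and the sum over every other group is unchanged. Therefore $\partial_\lambda F=0$ where the shape is at most $\frac13$, and $\partial_\lambda F\le0$ where it is at least $\frac23$. In between, $|\partial_\lambda F|\le30B$, while $|\partial_sF|\ge\frac12$ by (9). So (13) holds.

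Add a first move that slides the shape $W_{0,\ell}$ to $W_{0,1}$, and a last move that slides it back. Run the $k$th move during $k\le t\le k+1$ with $\lambda=\sigma(t-k)$. This gives a $C^3$ function $F(t,s)$ for $0\le t\le T$, with $T$ exponential. It leads from $u_0$ to $u_1$, where $u_z=H(z,W_{0,\ell})$.

We have $W_{0,\ell}(s)+W_{0,\ell}(s+\ell)=1$ and $\kappa_0(v)+\kappa_0(1-v)=1$. Hence $u_z(s)+u_z(s+\ell)=z-K$. For $T\le t\le2T$, define

$$F(t,s)=1-K-F(2T-t,s+\ell).$$

The two definitions agree at $t=T$, and $F(2T,s)=F(0,s)+1$. The reflection preserves $\partial_tF$ and $|\partial_sF|$. Therefore

$$G(t,s)=F(2Tt,2\ell s)-t$$

extends to a $\mathbb Z^2$-periodic $C^3$ function. It satisfies (12) with $\Lambda=3T(\ell+60B)$, except during faulty steps and their reflections. The coordinate $t$ identifies the step.

It remains to check sparsity. For $e\ge1$, let $G_e$ collect the terms $Z^e\kappa_e$ of all wells, and let $G_0$ be the rest. Consecutive moves agree term by term, and the $G_e$ with $e\ge1$ vanish at both ends of each half period. So every $G_e$ is $C^3$ and periodic. It is explicit because a point lies in at most one well. The only terms with nonzero derivatives at a point are $G_0$, the one whose $\kappa_e$ varies there, and those of the group being replaced. □

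The last ingredient places this function on an arbitrary feasible set of Euler characteristic zero.

**Lemma 4.9.** *Suppose $d\ge2$ and $\chi(M)=0$. There are fixed rational polynomials $f_0,t,s$, a fixed explicit function $\rho\ge0$ and a constant $\eta>0$ such that every $x$ sufficiently near $M$ satisfies one of the following.*

*(a) $\rho(x)=0$ and $\|P(x)\nabla f_0(x)\|\ge\eta$.*

*(b) There are $v,w\in\ker A(x)^T$ of norm at most $C$ with*

$$\nabla t^Tv=\nabla s^Tw=1,\qquad\nabla t^Tw=\nabla s^Tv=0,\qquad\nabla f_0^Tv-\rho\le-\eta.$$

**Proof.** By Hopf's theorem [13], the closed connected manifold $M$ with $\chi(M)=0$ has a smooth nowhere vanishing vector field $v$. Let $\phi_u$ be its flow. By compactness, there are finitely many small closed transversal discs such that every forward orbit meets one of them.

We make the discs disjoint, one at a time. Let $\Sigma$ be the union of those already treated, and let $x$ be a point of the next disc. The orbit of $x$ meets $\Sigma$ at isolated times. So, in a slight enlargement of the disc, $x$ has a closed disc neighbourhood whose image under $\phi_u$ misses $\Sigma$ for an interval of small positive $u$. Cover the disc by finitely many such neighbourhoods, and push them forward by distinct admissible times. The new discs are disjoint from $\Sigma$ and from each other, and every forward orbit that met the old disc meets one of them.

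Thicken the discs to disjoint closed flow boxes with union $\mathcal B$. In the boxes, choose coordinates $(t,s,\dots)$ with $v=\partial/\partial t$, and put $w=\partial/\partial s$. This uses $d\ge2$.

Let $b\ge0$ be smooth, positive on the discs and supported in the interior of $\mathcal B$. By compactness, there is $\tau>0$ such that $\bar b(x)=\tau^{-1}\int_0^\tau b(\phi_ux)\,du$ is positive everywhere. Define

$$f_0(x)=-\int_0^\tau(1-u/\tau)\,b(\phi_ux)\,du.$$

Integration by parts gives $df_0(v)=b-\bar b$, which is negative outside the support of $b$.

Choose a smooth $\zeta$ with $\zeta\ge2$ on that support and $\zeta\le-1$ outside the interior of $\mathcal B$. Put $\rho=K\sigma(\zeta)$ with an integer $K>\max b$. Then $df_0(v)-\rho<0$ on all of $M$. So (b) holds on $\mathcal B$, and (a) holds on the closure of its complement.

Extend $f_0,t,s,\zeta$ smoothly to $\mathbb R^n$, and approximate them in $C^1$ on $\mathcal D$ by rational polynomials. With a smaller $\eta$, condition (a) persists near the closure of $M\setminus\mathcal B$, since $\zeta$ stays negative there. Near $\mathcal B$, the vectors $P\nabla t$ and $P\nabla s$ stay uniformly independent, so small corrections of $v$ and $w$ restore (b). □

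**Lemma 4.10.** *If $d\ge2$ and $\chi(M)=0$, then OF is hard for $\Delta\mathrm{PLS}$, PPA and PPP.*

**Proof.** Take $G$ and $\Lambda$ from Lemmas 4.7 and 4.8, and $f_0,t,s,\rho$ from Lemma 4.9. Apply Lemma 4.1 with $z=(t,ks)$, where $k$ is chosen below, and put $f=f_0+\Psi$. Then $\nabla f$ is within $\epsilon$ of

$$\tilde g=\nabla f_0+\rho\,\partial_tG\,\nabla t+k\rho\,\partial_sG\,\nabla s,$$

where the derivatives of $G$ are taken at $z(x)/h$.

Let $x$ be an $\epsilon$-KKT point. For a fixed small $\epsilon$, Lemma 4.9 applies at $x$. Since $\|P\tilde g\|\le2\epsilon<\eta$, case (a) is impossible. In case (b), the inner product of $\tilde g$ with $w$ gives $k\rho|\partial_sG|\le C_1$ for a fixed $C_1$. If (12) held at $z(x)/h$, the inner product with $v$ would give

$$-2C\epsilon\le\nabla f_0^Tv+\rho\,\partial_tG\le\nabla f_0^Tv-\rho+\Lambda\rho|\partial_sG|\le-\eta+\frac{\Lambda C_1}k.$$

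This is false for $\epsilon<\eta/(4C)$ and an exponential $k>2\Lambda C_1/\eta$. Hence (12) fails at the rational point $z(x)/h$. That point yields a faulty step, and so a solution. □

## 5. The main theorem and examples

**Theorem 5.1.** *Suppose that Assumptions F hold, and consider Problem OF with its promised bound on the first three derivatives.*

*(i) If $(\mathcal D,M)$ is fibred, then Unique-SAT reduces to OF. If it is not fibred, then OF is in TFNP, and Unique-SAT does not reduce to OF unless the polynomial hierarchy collapses.*

*(ii) If $d=1$ and $(\mathcal D,M)$ is not fibred, then OF is PPADS-complete.*

*(iii) If $d\ge2$ and $\chi(M)=0$, then OF is $\Delta\mathrm{PLS}$-hard. It is $\Delta\mathrm{PLS}$-complete if, in addition, $(\mathcal D,M)$ is filled, or $d=2$ and $(\mathcal D,M)$ is not fibred.*

*Moreover, $\mathrm{PLS}\cup\mathrm{PPA}\cup\mathrm{PPP}\subseteq\Delta\mathrm{PLS}$. All the hardness statements hold even if programs for the second and third derivatives are supplied.*

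**Proof.** (i) The first two claims are Lemmas 4.2 and 3.5. Suppose that Unique-SAT reduces to a TFNP problem. Then unsatisfiability has the following Arthur–Merlin protocol. Arthur applies the map of [18] polynomially many times. For each resulting formula, Merlin must give a solution of the corresponding TFNP instance that does not decode to a satisfying assignment.

Merlin can always do this if the original formula is unsatisfiable. If it is satisfiable, then with high probability one of the formulas is uniquely satisfiable, and he cannot. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [3].

(ii) and (iii) The manifold $M$ is orientable. So if $d=1$, or if $d=2$ and $\chi(M)=0$, it is diffeomorphic to $\mathbb R^d/\mathbb Z^d$. Suppose that such a pair is not filled. Then some continuous map $\mathcal D\to\mathbb R/\mathbb Z$ is homotopically nontrivial on $M$. There it differs from a nonzero integer linear map by a continuous real function, which extends to $\mathcal D$. Hence the pair is fibred.

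In these two cases, then, a pair that is not fibred is filled. Part (ii) follows from Lemmas 3.2 and 4.3, and part (iii) from Lemmas 3.3 and 4.10. Applying the last two lemmas to a product of two circles in a cube gives $\mathrm{PPA}\cup\mathrm{PPP}\subseteq\Delta\mathrm{PLS}$. □

Table 1 applies the theorem to standard constraints. A domain is called *thin* if it lies in a tubular neighbourhood of $M$. "NP-hard" means hard under randomized reductions.

**Table 1.** Complexity of finding an $\epsilon$-KKT point on a fixed feasible set.

| Feasible set | With values of $f$ | Without, $\mathcal D$ convex | Without, $\mathcal D$ thin |
|---|---|---|---|
| Unit circle | polynomial time | PPADS-complete | NP-hard |
| Product of $k\ge2$ circles | in PLS | $\Delta$PLS-complete | NP-hard |
| Unit sphere in $\mathbb R^n$, $n\ge4$ even | in PLS | $\Delta$PLS-complete | $\Delta$PLS-complete |
| $X^TX=I$, $X\in\mathbb R^{p\times k}$, $2\le k<p$ | in PLS | $\Delta$PLS-complete | $\Delta$PLS-complete |
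| Unitary $k\times k$ matrices, $k\ge2$ | in PLS | $\Delta$PLS-complete | NP-hard |

The matrix constraints are written without redundant equations. All five sets have nowhere vanishing tangent fields, so their Euler characteristic is zero. The sets in the third and fourth rows have finite fundamental groups, so they are filled in every domain. The others fibre over the circle, by an angle or by $\arg\det X$, and a thin domain retracts onto them. The second column is Remark 3.4.

For any fixed feasible set covered by part (iii), a polynomial-time algorithm for OF would solve every problem in PLS, PPA and PPP. By Jeřábek's randomized reduction of factoring to PPA [11], it would also factor integers in randomized polynomial time.

## 6. Conclusion

For objectives with three bounded derivatives on a fixed compact connected regular polynomial feasible set, we have located the boundary between NP-hardness and total search for the objective-free KKT problem. It is the existence of a fibration over the circle that extends to the domain of the gradient. When the Euler characteristic is zero and the pair is filled, the problem is PPADS-complete on curves and $\Delta\mathrm{PLS}$-complete in higher dimension.

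These results concern worst-case time as a function of $\log(L/\epsilon)$ on nonconvex problems. They do not conflict with bounds polynomial in $L/\epsilon$, such as those in [9], or with convergence results that assume positive definite reduced Hessians.

We have not classified feasible sets of nonzero Euler characteristic. Among those of Euler characteristic zero, one case remains open: $d\ge3$ with a pair that is neither fibred nor filled. There we have shown only that the problem is $\Delta\mathrm{PLS}$-hard and lies in TFNP.
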